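\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[top=2cm,bottom=2cm,left=2.4cm,right=2.4cm]{geometry}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\HH}{\mathcal{H}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\zer}{\operatorname{zer}}

\begin{document}

\title{A short convergence proof for four-operator splitting algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.}\ Chen and Tang introduced three algorithms for monotone inclusions with two maximally monotone terms, a monotone Lipschitz term and a cocoercive term. We give short proofs of their three convergence theorems, in an arbitrary real Hilbert space and for all stepsizes in the stated ranges. For the backward-semi-forward-reflected-backward algorithm, a change of variables reduces the proof to one Fej\'er-type inequality with nonnegative terms, which gives the convergence of all three sequences at once. The semi-forward-reflected-Douglas-Rachford algorithm is a special case in a different metric. For the backward-semi-reflected-forward-backward algorithm, the triangle inequality in $\ell^2$ replaces the construction of a six-term Lyapunov function and gives a larger stepsize range.

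\section{Introduction}

Splitting algorithms solve a monotone inclusion by treating each of its terms separately, through a resolvent or a direct evaluation. Let $\HH$ be a real Hilbert space, let $A_1,A_2:\HH\to2^{\HH}$ be maximally monotone, let $B:\HH\to\HH$ be monotone and $L$-Lipschitz, and let $C:\HH\to\HH$ be $\beta$-cocoercive, where $L,\beta>0$. We study the problem
\begin{equation}\label{problem}
\textrm{find}\quad x\in\HH\quad\textrm{such that}\quad 0\in A_1x+A_2x+Bx+Cx,
\end{equation}
which we assume to have a solution. These hypotheses are in force throughout Sections 2 and 3.

The Douglas-Rachford algorithm \cite{LM} solves \eqref{problem} when $B=C=0$, and the algorithm of Davis and Yin \cite{DY} solves it when $B=0$. For $A_1=0$, Malitsky and Tam \cite{MT} and Cevher and V\~u \cite{CV} gave methods that evaluate $B$ once per iteration. For $C=0$, such methods are due to Ryu and V\~u \cite{RV} and to Rieger and Tam \cite{RT}. Chen and Tang \cite{CT} extended the algorithms of \cite{RT,RV} to the full problem and stated the stepsize bounds listed in Table \ref{table}. The recent frameworks \cite{ZFDL,DTT} allow any number of operators of each type. In \cite[Remark 3.11]{DTT}, the case $A_1=0$ of the first algorithm of \cite{CT} is recovered, with a smaller stepsize range than in \cite{MT}.

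\begin{table}[h]
\centering
\caption{Strict upper bounds on the stepsize $\gamma$. The number $a$ is given in Remark \ref{rem-range}.}\label{table}
\medskip
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{l|c|c}
\hline
Algorithm & Stated in \cite{CT} & Proved here\\
\hline
Backward-semi-forward-reflected-backward \eqref{alg1} & $\frac{\beta}{2(1+4\beta L)}$ & $\frac{\beta}{2(1+4\beta L)}$\\
Backward-semi-reflected-forward-backward \eqref{alg2} & $\frac{\beta}{5+(10+6/a)\beta L}$ & $\frac{4\beta}{9+41\beta L}$\\
Semi-forward-reflected-Douglas-Rachford \eqref{alg3} & $\frac{\lambda\beta}{\beta+\lambda(2\beta L+1)}$ & $\frac{\lambda\beta}{\beta+\lambda(2\beta L+1/2)}$\\
\hline
\end{tabular}
\end{table}

The only earlier proofs we know for the first two algorithms are those of \cite{CT}, which follow \cite{RT}. For the first algorithm, the Lyapunov function is
\[
\|z_n-z\|^2+2\gamma\langle By_n-By_{n-1},x-y_n\rangle+c_1\|z_n-z_{n-1}\|^2+c_2\|z_{n-1}-z_{n-2}\|^2 .
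\]
Once this is shown to decrease, two tasks remain.

(i) The inner product has no sign and involves the solution $x$. A second chain of estimates is needed to bound the function from below and to bound the iterates.

(ii) Opial's lemma gives only the weak convergence of $\{z_n\}$. Resolvents need not be weakly continuous, so the sequences that approach the solution require a further argument.

Both tasks disappear if we follow, in place of $z_n$, the pair
\[
p_n=\big(x_{n+1}-\gamma(By_n-By_{n-1}),\ z_n-x_{n+1}\big)\in\HH\times\HH .
\]
We show that $\|p_n-w\|^2+r_n$ decreases for each primal-dual solution $w$, where $r_n\geq0$ does not depend on $w$.

This choice combines two known ideas. Svaiter \cite{S11,S18} proved that the pair $(x_{n+1},z_n-x_{n+1})$ is Fej\'er monotone for the Douglas-Rachford algorithm. Morin, Banert and Giselsson \cite[Lemma 3.1]{MBG} absorbed a reflection term into the iterate. Their theorem assumes a strongly positive metric, while the usual Douglas-Rachford metric is singular. Our observation is that their correction can be applied to Svaiter's pair in the ordinary product norm. We use no convergence result from these papers, only the textbook facts in Section 2.

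Section 3 proves the three convergence theorems. Section 4 records the consequence for finitely many maximally monotone operators, and Section 5 concludes.

\section{Preliminaries}

We write $\to$ for strong and $\rightharpoonup$ for weak convergence, $J_A=(\Id+A)^{-1}$ for the resolvent of $A$, and $\zer A=\{x:0\in Ax\}$. Weak cluster points are limits of weakly convergent subsequences. For any sequence, $\Delta v_n=v_n-v_{n-1}$ and $\Delta^2v_n=\Delta v_n-\Delta v_{n-1}$.

\begin{definition}(\cite{BC})
An operator $A:\HH\to2^{\HH}$ is \emph{monotone} if $\langle x-y,u-v\rangle\geq0$ whenever $u\in Ax$ and $v\in Ay$, and \emph{maximally monotone} if in addition it has no proper monotone extension. An operator $C:\HH\to\HH$ is \emph{$\beta$-cocoercive} if $\langle x-y,Cx-Cy\rangle\geq\beta\|Cx-Cy\|^2$ for all $x,y$. It is then monotone and $1/\beta$-Lipschitz.
\end{definition}

\begin{lemma}\label{facts}\emph{(\cite{BC})}
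Let $A$ and $A'$ be maximally monotone.

\emph{(i)} $J_A$, $\Id-J_A$ and $2J_A-\Id$ are everywhere defined and nonexpansive.

\emph{(ii)} $A^{-1}$ and $A\times A'$ are maximally monotone. So is $A+F$ for each monotone Lipschitz $F:\HH\to\HH$.

\emph{(iii)} If $t_n\in Av_n$, $t_n\to0$ and $v_n\rightharpoonup v$, then $0\in Av$.
\end{lemma}

\begin{lemma}\label{opial}\emph{(Opial; \cite[Lemma 2.47]{BC})}
Let $S$ be a nonempty subset of a real Hilbert space. If $S$ contains all weak cluster points of $\{v_n\}$, and $\|v_n-v\|$ converges for each $v\in S$, then $\{v_n\}$ converges weakly to an element of $S$.
\end{lemma}

We also need the standard three-point inequality; see, e.g., \cite[(3)]{MBG}.

\begin{lemma}\label{coco}
Put $\kappa=1/(2\beta)$. Then $2\langle Cy-Cx,v\rangle\geq-\kappa\|v-(y-x)\|^2$ for all $x,y,v\in\HH$.
\end{lemma}

\begin{proof}
With $c=Cy-Cx$ and $d=v-(y-x)$, the left side is at least $2\beta\|c\|^2+2\langle c,d\rangle\geq-\kappa\|d\|^2$.
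\end{proof}

\section{Main algorithms and convergence theorems}

On $\HH\times\HH$ define the usual primal-dual operators (see \cite{BAC})
\[
\bm A(x,u)=(A_2x+u)\times(A_1^{-1}u-x),\qquad \bm T(x,u)=\bm A(x,u)+(Bx+Cx,0).
\]
Both are maximally monotone by Lemma \ref{facts}(ii). The set
\[
S=\zer\bm T=\{(x,u):u\in A_1x,\ -u\in A_2x+Bx+Cx\}
\]
is nonempty, since its first components are exactly the solutions of \eqref{problem}.

Multiplying the four operators by $\gamma$ changes $(L,\beta)$ to $(\gamma L,\beta/\gamma)$. We may therefore take $\gamma=1$ in the proofs of Sections 3.1 and 3.2. The first two algorithms then have the form
\begin{equation}\label{scheme}
x_{n+1}=J_{A_1}z_n,\qquad y_{n+1}=J_{A_2}(2x_{n+1}-z_n-f_n),\qquad z_{n+1}=z_n+y_{n+1}-x_{n+1},
\end{equation}
and differ only in the forward term $f_n$. Put
\[
u_n=z_n-x_{n+1}\in A_1x_{n+1},\qquad w_n=(y_n,u_n).
\]

\begin{lemma}\label{basic}
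For $n\geq1$, the iterates \eqref{scheme} satisfy
\begin{gather}
y_n-x_n=\Delta z_n,\qquad y_n-x_{n+1}=\Delta u_n,\label{ident}\\
\|\Delta u_n\|\leq\|\Delta z_n\|,\qquad \|\Delta y_{n+1}\|\leq\|\Delta z_{n+1}\|+\|\Delta z_n\|,\label{incr}\\
(x_{n+1}-x_{n+2}-f_n,\ u_n-u_{n+1})\in\bm Aw_{n+1}.\label{incl}
\end{gather}
If $\Delta z_n\to0$ and $f_n-(B+C)y_{n+1}\to0$, then $S$ contains all weak cluster points of $\{w_n\}$.
\end{lemma}

\begin{proof}
Both identities in \eqref{ident} restate the update of $z_n$. The bounds \eqref{incr} follow from $u_n=(\Id-J_{A_1})z_n$ and $\Delta y_{n+1}=\Delta z_{n+1}-\Delta u_n$. The two components of \eqref{incl} restate $x_{n+1}-z_{n+1}-f_n\in A_2y_{n+1}$ and $x_{n+2}\in A_1^{-1}u_{n+1}$. Under the last hypotheses, adding $((B+C)y_{n+1},0)$ to \eqref{incl} gives elements of $\bm Tw_{n+1}$ that tend to $0$, so Lemma \ref{facts}(iii) applies.
\end{proof}

\subsection{Backward-Semi-Forward-Reflected-Backward splitting algorithm}

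Given $z_0,y_0,y_{-1}\in\HH$, the first algorithm of \cite{CT} is
\begin{equation}\label{alg1}
\left\{
\begin{aligned}
&x_{n+1}=J_{\gamma A_1}z_n\\
&y_{n+1}=J_{\gamma A_2}(2x_{n+1}-z_n-2\gamma By_n+\gamma By_{n-1}-\gamma Cy_n)\\
&z_{n+1}=z_n+y_{n+1}-x_{n+1}.
\end{aligned}
\right.
\end{equation}

\begin{theorem}\label{thm1}\emph{(\cite[Theorem 3.1]{CT})}
Let $0<\gamma<\frac{\beta}{2(1+4\beta L)}$. For the sequences generated by \eqref{alg1}, there are $\bar z,\bar x\in\HH$ such that

\emph{(i)} $z_n\rightharpoonup\bar z$;

\emph{(ii)} $x_n\rightharpoonup\bar x$ and $y_n\rightharpoonup\bar x$;

\emph{(iii)} $\bar x=J_{\gamma A_1}\bar z\in\zer(A_1+A_2+B+C)$.
\end{theorem}

\begin{proof}
With $\gamma=1$, the hypothesis reads $\varepsilon:=1-8L-4\kappa>0$. Fix $w=(x,u)\in S$ and set
\[
b_n=By_n-By_{n-1},\qquad p_n=(x_{n+1}-b_n,\ u_n).
\]
Here $f_n=By_{n+1}+Cy_n+b_n-b_{n+1}$, so \eqref{incl} says that $p_n-p_{n+1}-(By_{n+1}+Cy_n,0)\in\bm Aw_{n+1}$. Also $-(Bx+Cx,0)\in\bm Aw$. The monotonicity of $\bm A$ and $B$, followed by Lemma \ref{coco}, gives
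\[
2\langle p_n-p_{n+1},w_{n+1}-w\rangle\geq2\langle Cy_n-Cx,y_{n+1}-x\rangle\geq-\kappa\|\Delta y_{n+1}\|^2 .
\]
The left side equals $\|p_n-w\|^2-\|p_{n+1}-w\|^2+\|w_{n+1}-p_{n+1}\|^2-\|w_{n+1}-p_n\|^2$, and by \eqref{ident},
\[
w_{n+1}-p_{n+1}=(\Delta u_{n+1}+b_{n+1},\ 0),\qquad w_{n+1}-p_n=(\Delta z_{n+1}+b_n,\ \Delta u_{n+1}).
\]
Hence, for $n\geq1$,
\begin{equation}\label{key}
\|p_{n+1}-w\|^2-\|p_n-w\|^2\leq\|\Delta u_{n+1}+b_{n+1}\|^2-\|\Delta u_{n+1}\|^2-\|\Delta z_{n+1}+b_n\|^2+\kappa\|\Delta y_{n+1}\|^2 .
\end{equation}
Expand the squares on the right. By \eqref{incr} and Young's inequality, the cross term containing $b_k$ is at most $2L\|\Delta z_{n+1}\|^2+\frac1{2L}\|b_k\|^2$ for $k=n,n+1$. So the right side of \eqref{key} is at most
\[
(4L-1)\|\Delta z_{n+1}\|^2+\Big(\frac1{2L}-1\Big)\big(\|b_n\|^2-\|b_{n+1}\|^2\big)+\frac1L\|b_{n+1}\|^2+\kappa\|\Delta y_{n+1}\|^2 .
\]
By $\|b_{n+1}\|\leq L\|\Delta y_{n+1}\|$ and \eqref{incr}, the last two terms total at most $2(L+\kappa)(\|\Delta z_n\|^2+\|\Delta z_{n+1}\|^2)$. With $r_n=(\frac1{2L}-1)\|b_n\|^2+2(L+\kappa)\|\Delta z_n\|^2\geq0$, we obtain
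\begin{equation}\label{fejer}
\|p_{n+1}-w\|^2+r_{n+1}+\varepsilon\|\Delta z_{n+1}\|^2\leq\|p_n-w\|^2+r_n .
\end{equation}

Thus $\|p_n-w\|^2+r_n$ converges and $\Delta z_n\to0$. By \eqref{incr}, the sequences $\Delta y_n$, $b_n$, $r_n$, $w_n-p_n$ and $f_n-(B+C)y_{n+1}$ all tend to $0$. So $\|w_n-w\|$ converges for each $w\in S$, and Lemmas \ref{basic} and \ref{opial} give $(y_n,u_n)\rightharpoonup(\bar x,\bar u)\in S$. Then $x_n=y_n-\Delta z_n\rightharpoonup\bar x$ and $z_n=x_{n+1}+u_n\rightharpoonup\bar z:=\bar x+\bar u$. Statement (iii) follows from $(\bar x,\bar u)\in S$.
\end{proof}

For $A_1=0$, the same inequality \eqref{key} gives the full range of \cite[Theorem 5.2]{MT}. We use this in Section 3.3.

\begin{corollary}\label{cor}
If $A_1=0$, the conclusions of Theorem \ref{thm1} hold whenever $0<\gamma(2L+\kappa)<1$.
\end{corollary}

\begin{proof}
Take $\gamma=1$. Now $u_n=0$ and $y_n=z_n$ for $n\geq1$. The only cross term in \eqref{key} is at most $L\|\Delta z_{n+1}\|^2+\frac1L\|b_n\|^2$, and $\|b_{n+1}\|\leq L\|\Delta z_{n+1}\|$. Hence \eqref{fejer} holds with $r_n=(\frac1L-1)\|b_n\|^2\geq0$ and $\varepsilon=1-2L-\kappa>0$. The last paragraph of the preceding proof applies unchanged.
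\end{proof}

\subsection{Backward-Semi-Reflected-Forward-Backward splitting algorithm}

Write $\hat y_n=2y_n-y_{n-1}=y_n+\Delta y_n$. Given $z_0,y_0,y_{-1}\in\HH$, the second algorithm of \cite{CT} is
\begin{equation}\label{alg2}
\left\{
\begin{aligned}
&x_{n+1}=J_{\gamma A_1}z_n\\
&y_{n+1}=J_{\gamma A_2}(2x_{n+1}-z_n-\gamma B\hat y_n-\gamma Cy_n)\\
&z_{n+1}=z_n+y_{n+1}-x_{n+1}.
\end{aligned}
\right.
\end{equation}
As in \cite{M,CV,RT,CT}, we compare a step with a solution and with the next step. The saving comes from summing the error terms before estimating them, so that shifts of the index need no bookkeeping. Both comparisons are instances of the following form of the classical Douglas-Rachford estimate.

\begin{lemma}\label{two}
Suppose that one step of \eqref{scheme} produces $(x,y,z_+)$ from $(z,f)$ and $(x',y',z_+')$ from $(z',f')$. Write $\delta x=x-x'$, and similarly for the other variables. Then
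\[
\|\delta z_+\|^2+\|\delta z_+-\delta z\|^2+2\langle\delta f,\delta y\rangle\leq\|\delta z\|^2 .
\]
\end{lemma}

\begin{proof}
We have $z_+-y\in A_1x$ and $x-z_+-f\in A_2y$, and likewise with primes. By monotonicity,
\[
0\leq\langle\delta z_+-\delta y,\delta x\rangle+\langle\delta x-\delta z_+-\delta f,\delta y\rangle=\langle\delta z_+,\delta z-\delta z_+\rangle-\langle\delta f,\delta y\rangle .
\]
Now use $2\langle\delta z_+,\delta z-\delta z_+\rangle=\|\delta z\|^2-\|\delta z_+\|^2-\|\delta z_+-\delta z\|^2$.
\end{proof}

\begin{theorem}\label{thm2}
Let $0<\gamma<\frac{4\beta}{9+41\beta L}$. Then statements \emph{(i)--(iii)} of Theorem \ref{thm1} hold for the sequences generated by \eqref{alg2}.
\end{theorem}

\begin{proof}
With $\gamma=1$, we have $f_n=B\hat y_n+Cy_n$ and $\theta:=\frac{41}4L+\frac92\kappa<1$. Fix $(x,u)\in S$ and put $z=x+u$. The step from $(z,Bx+Cx)$ produces $(x,x,z)$. By Lemma \ref{two}, compare the step from $(z_{n-1},f_{n-1})$ with this one and with the step from $(z_n,f_n)$. The sum of the two inequalities is
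\[
\|z_n-z\|^2+\|\Delta z_{n+1}\|^2+\|\Delta^2z_{n+1}\|^2+2\langle f_{n-1}-Bx-Cx,y_n-x\rangle+2\langle\Delta f_n,\Delta y_{n+1}\rangle\leq\|z_{n-1}-z\|^2 .
\]
By Lemma \ref{coco}, the terms containing $C$ total at least $-\kappa(\|\Delta y_n\|^2+\|\Delta^2y_{n+1}\|^2)$. Since $B$ is monotone and $y_n-\hat y_{n-1}=\Delta^2y_n$, the terms containing $B$ total at least
\[
2\langle B\hat y_{n-1}-Bx,\Delta^2y_n\rangle+2\langle B\hat y_n-B\hat y_{n-1},\Delta y_{n+1}\rangle
=h_n-h_{n-1}+2\langle B\hat y_n-B\hat y_{n-1},\Delta^2y_{n+1}\rangle,
\]
where $h_n=2\langle B\hat y_n-Bx,\Delta y_n\rangle$. Hence $V_n=\|z_n-z\|^2+h_n$ satisfies, for $n\geq1$,
\begin{equation}\label{descent}
\begin{gathered}
V_n+\|\Delta z_{n+1}\|^2+\|\Delta^2z_{n+1}\|^2\leq V_{n-1}+e_n,\\
e_n:=2L\|\Delta\hat y_n\|\,\|\Delta^2y_{n+1}\|+\kappa\big(\|\Delta y_n\|^2+\|\Delta^2y_{n+1}\|^2\big).
\end{gathered}
\end{equation}

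We now sum the errors. Put $q_n=(2J_{A_1}-\Id)z_n$, so that $\|\Delta q_n\|\leq\|\Delta z_n\|$. By \eqref{ident}, $2y_n=z_n+\Delta z_n+q_{n-1}$ for $n\geq1$. Thus, for $n\geq3$,
\[
2\Delta y_n=\Delta z_n+\Delta q_{n-1}+\Delta^2z_n,\qquad
2\Delta^2y_n=\Delta q_{n-1}-\Delta q_{n-2}+2\Delta^2z_n-\Delta^2z_{n-1}.
\]
For $N\geq3$, let
\[
s=\Big(\sum_{n=1}^{N+1}\|\Delta z_n\|^2\Big)^{1/2},\qquad
t=\Big(\sum_{n=2}^{N+1}\|\Delta^2z_n\|^2\Big)^{1/2},\qquad
|v|=\Big(\sum_{n=3}^{N+1}\|v_n\|^2\Big)^{1/2}.
\]
The triangle inequality gives $|\Delta y|\leq s+\frac12t$, $|\Delta^2y|\leq s+\frac32t$ and $|\Delta\hat y|\leq|\Delta y|+|\Delta^2y|\leq2s+2t$. The squares of these three bounds are at most $\frac54$, $\frac{13}4$ and $8$ times $s^2+t^2$, respectively. By the Cauchy-Schwarz inequality,
\begin{equation}\label{errors}
\sum_{n=3}^Ne_n\leq\Big(2\sqrt{26}\,L+\frac92\kappa\Big)(s^2+t^2)\leq\theta(s^2+t^2).
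\end{equation}
Summing \eqref{descent} over $3\leq n\leq N$ therefore gives a constant $c$, independent of $N$, such that
\begin{equation}\label{summed}
V_N+(1-\theta)(s^2+t^2)\leq c .
\end{equation}

Let $m_N=\max_{0\leq n\leq N}\|z_n-z\|$, and enlarge $c$ so that $c\geq m_2^2$. Since $y_n-x=(z_n-z)-(u_{n-1}-u)$ and $\Id-J_{A_1}$ is nonexpansive, $\|y_n-x\|\leq2m_N$ for $1\leq n\leq N$. Using the monotonicity of $B$ twice,
\[
h_N\geq2\langle By_N-Bx,\Delta y_N\rangle\geq2\langle By_N-Bx,x-y_{N-1}\rangle\geq-8Lm_N^2 .
\]
By \eqref{summed}, $\|z_n-z\|^2\leq c+8Lm_n^2$ for all $n$, and so $(1-8L)m_N^2\leq c$. As $8L<1$, the sequences $\{z_n\}$ and $\{w_n\}$ are bounded and $\{V_n\}$ is bounded below. Now \eqref{summed} and \eqref{errors} give $\Delta z_n\to0$ and $\sum e_n<\infty$, so $V_n$ converges by \eqref{descent}. By \eqref{incr}, $\Delta y_n\to0$, whence $h_n\to0$ and $f_n-(B+C)y_{n+1}\to0$.

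Thus $\|z_n-z\|$ converges for each $z\in Z:=\{x+u:(x,u)\in S\}$. By Lemma \ref{basic}, the weak cluster points of the bounded sequence $\{w_n\}$ lie in $S$. Since $y_n+u_n-z_n=\Delta u_n\to0$, those of $\{z_n\}$ lie in $Z$, and Lemma \ref{opial} gives $z_n\rightharpoonup\bar z$. Each weak cluster point $(\bar x,\bar u)$ of $\{w_n\}$ satisfies $\bar x+\bar u=\bar z$ and $\bar u\in A_1\bar x$, so $\bar x=J_{A_1}\bar z$. Therefore $y_n$ and $x_n=y_n-\Delta z_n$ converge weakly to $J_{A_1}\bar z$, which solves \eqref{problem}.
\end{proof}

\begin{remark}\label{rem-range}
Theorem \ref{thm2} contains \cite[Theorem 3.2]{CT}. With $\tau=\beta L$, the range stated there is
\[
0<\gamma<\frac{\beta}{5+(10+6/a)\tau},\qquad a=\frac{17\tau+10+\sqrt{(17\tau+10)^2+144\tau^2}}{6\tau}.
\]
Our bound is larger provided $11+24\tau/a>\tau$. This is clear for $\tau\leq1$. For $\tau>1$ it follows from $a\leq(46\tau+20)/(6\tau)\leq11$.

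The proof in \cite{CT} requires an $\varepsilon>0$ with $\gamma<2\beta\varepsilon$ and $\gamma\big((20+12/a)L+8/\beta\big)<1-4\varepsilon$. Such an $\varepsilon$ exists only in the lower half of the stated range, so Theorem \ref{thm2} also supplies a proof for the upper half. For $C=0$, letting $\beta\to\infty$ gives $\gamma<4/(41L)$, compared with $\gamma<1/(22L)$ in \cite[Theorem 7]{RT}.
\end{remark}

\subsection{Semi-Forward-Reflected-Douglas-Rachford splitting algorithm}

In this subsection the operators are not rescaled, and $x_n,y_n,u_n$ denote the iterates of the third algorithm of \cite{CT}. Given $x_0,x_{-1},u_0\in\HH$, it reads
\begin{equation}\label{alg3}
\left\{
\begin{aligned}
&x_{n+1}=J_{\gamma A_2}\big(x_n-\gamma u_n-\gamma(2Bx_n-Bx_{n-1})-\gamma Cx_n\big)\\
&y_{n+1}=J_{\lambda A_1}(2x_{n+1}-x_n+\lambda u_n)\\
&u_{n+1}=u_n+\tfrac1\lambda(2x_{n+1}-x_n-y_{n+1}).
\end{aligned}
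\right.
\end{equation}
The metric below is the one used in \cite{RV,CT}. A derivation of this method by a change of metric appears in \cite[Section 6.1]{MBG}, under the name forward-half-reflected-Douglas-Rachford. We claim no novelty for the reduction, and include it to show that no further estimate is needed.

\begin{theorem}\label{thm3}
Let $\lambda>0$ and $0<\gamma<\frac{\lambda\beta}{\beta+\lambda(2\beta L+1/2)}$. Then the sequence $\{x_n\}$ generated by \eqref{alg3} converges weakly to a point of $\zer(A_1+A_2+B+C)$.
\end{theorem}

\begin{proof}
The hypothesis reads $\mu:=1/\gamma-1/\lambda>2L+\kappa$. The self-adjoint operator $M(x,u)=(x/\gamma-u,\ \lambda u-x)$ defines an equivalent inner product $\langle M\cdot,\cdot\rangle$ on $\HH\times\HH$, because
\[
\|(x,u)\|_M^2=\mu\|x\|^2+\tfrac1\lambda\|x-\lambda u\|^2 .
\]
Moreover, $M^{-1}(g,0)=(g,g/\lambda)/\mu$, so $\|M^{-1}(g,0)\|_M^2=\|g\|^2/\mu$. It follows that, in this inner product, $M^{-1}\bm A$ is maximally monotone, $\bm B(x,u)=M^{-1}(Bx,0)$ is monotone and $L/\mu$-Lipschitz, and $\bm C(x,u)=M^{-1}(Cx,0)$ is $\beta\mu$-cocoercive. Their sum $M^{-1}\bm T$ has zero set $S$.

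Put $v_n=(x_n,u_n)$, with $u_{-1}=0$. The last two lines of \eqref{alg3} give $u_{n+1}\in A_1y_{n+1}$. Together with the first line, they yield
\[
M(v_n-v_{n+1})-(2Bx_n-Bx_{n-1}+Cx_n,\ 0)\in\bm Av_{n+1},
\]
that is, $v_{n+1}=J_{M^{-1}\bm A}(v_n-2\bm Bv_n+\bm Bv_{n-1}-\bm Cv_n)$. This is \eqref{alg1} for the operators $(0,M^{-1}\bm A,\bm B,\bm C)$, with stepsize $1$ and initial points $v_0,v_0,v_{-1}$. Since $(2L+\kappa)/\mu<1$, Corollary \ref{cor} shows that $\{v_n\}$ converges weakly to a point of $S$.
\end{proof}

\section{Applications}

The product space argument of \cite[Section 4]{CT} carries these stepsize ranges over to the problem
\begin{equation}\label{many}
\textrm{find}\quad x\in H\quad\textrm{such that}\quad 0\in\sum_{i=1}^m\mathcal A_ix+\mathcal Bx+\mathcal Cx .
\end{equation}
Here $H$ is a real Hilbert space, each $\mathcal A_i$ is maximally monotone, $\mathcal B$ is monotone and $L$-Lipschitz, $\mathcal C$ is $\beta$-cocoercive, and a solution exists. Choose weights $\omega_i>0$ with sum $1$, and give $\HH=H^m$ the inner product $\sum_i\omega_i\langle x_i,y_i\rangle$. Let $A_1,A_2$ be, in either order, the product of the operators $\mathcal A_i/\omega_i$ and the normal cone of the diagonal of $H^m$. Let $B$ and $C$ act by $\mathcal B$ and $\mathcal C$ on each coordinate.

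\begin{corollary}
Apply \eqref{alg1}, \eqref{alg2} or \eqref{alg3} to these operators, with the stepsizes of the corresponding theorem. Then $x_n\rightharpoonup(\bar x,\dots,\bar x)$, where $\bar x$ solves \eqref{many}.
\end{corollary}

\begin{proof}
The operators $A_1,A_2$ are maximally monotone, and $B,C$ inherit the properties and constants of $\mathcal B,\mathcal C$. The normal cone equals $\{v:\sum_i\omega_iv_i=0\}$ on the diagonal and is empty elsewhere. So the zeros of $A_1+A_2+B+C$ are the points $(\bar x,\dots,\bar x)$ with $\bar x$ a solution of \eqref{many}, and Theorems \ref{thm1}--\ref{thm3} apply.
\end{proof}

\section{Conclusions}

The convergence theorems of \cite{CT} for \eqref{alg1} and \eqref{alg3} both follow from the single inequality \eqref{key}, with no separate lower bound for a Lyapunov function and no separate identification of the limit. For \eqref{alg2} these two steps remain, but summing the errors first reduces the Lyapunov function from six terms to two and covers more than the stated stepsize range. We do not claim that these ranges are optimal.

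\end{document}
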